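# INTERMEDIATE EFFICIENCY OF RANK TESTS UNDER HEAVY-TAILED ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Neyman-Pearson test, which knows the marginal distributions, with the best rank test of independence. The alternatives have copula density $1-\theta_n+\theta_nf((v-u)\bmod 1)$ with $\theta_n\to0$, the levels $\alpha_n$ tend to 0, and the power is nondegenerate. Suppose that $f(t)\sim ct^{-r}$ at 0 and that $f$ is bounded outside every neighbourhood of 0. For $1/2<r<1$ we find the exact order of the ratio of sample sizes. The intermediate efficiency is infinite if and only if $n^{-1/3}\log(1/\alpha_n)\to0$, and it equals 1 if and only if $n^{-1/3}\log(1/\alpha_n)\to\infty$. For $r=1/2$ the ratio is asymptotic to an explicit quantity between 1 and 2. For square integrable $f$ it tends to 1.

## 1. Introduction and testing problem

Inglot [10] compared the Neyman-Pearson (NP) and Kolmogorov-Smirnov (KS) tests of uniformity under the densities $1-\theta_n+\theta_nf$. His criterion was the intermediate efficiency of Kallenberg [12]. This is the limiting ratio of the sample sizes at which two tests reach the same nondegenerate power, when their common level tends to 0 subexponentially. The efficiency of the NP test turned out to be finite for square integrable $f$, and infinite when $f$ has a pole of order $t^{-r}$ with $r\ge1/2$.

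The NP test owes its infinite advantage to a very small neighbourhood of the pole. It can locate this neighbourhood because the transformation of the data to the uniform scale is known exactly. We ask whether the KS test can be replaced, in Inglot's theorem, by *every* test which lacks this knowledge.

We settle the question in an independence problem which reduces to Inglot's problem when the marginals are known. For $r>1/2$ his conclusion extends to all rank tests exactly when $\log(1/\alpha_n)=o(n^{1/3})$ (Theorem 1). For $f(t)\sim ct^{-1/2}$ it never does, although ranks may double the sample size (Theorem 2).

For contiguous square integrable alternatives and a fixed level, the optimality of rank tests is classical; see Hájek and Šidák [8]. Intermediate efficiency of two-sample rank tests was studied by Ducharme and Ledwina [7] and Inglot et al. [11]. Ćmiel et al. [4] considered heavy tails for particular tests of a simple hypothesis. Bahadur efficiencies of rank tests of independence were obtained by Woodworth [14] and recently by Baringhaus and Grübel [3].

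The work closest to ours is that of Arias-Castro et al. [2] on Gaussian copula contaminations concentrated near the diagonal. They show that a rank version of higher criticism attains the detection boundary of the NP test when the contaminated fraction is $n^{-\beta}$ with $\beta<3/4$. They do not treat the dependence on the level, and their lower bounds are those for known marginals. Our lower bounds measure the loss caused by ranking as a function of the level, and we construct tests which attain them.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent identically distributed pairs with continuous marginal distribution functions $F$ and $G$. Put $U_i=F(X_i)$ and $V_i=G(Y_i)$. The null hypothesis is

$$H_0:\ X_1\text{ and }Y_1\text{ are independent.}$$

Fix a density $f$ on $(0,1)$ and extend it with period 1. Under the alternative, $(U_i,V_i)$ has the density $p_{\theta_n}(v-u)$ on the unit square, where

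$$p_{\theta_n}(t)=1-\theta_n+\theta_nf(t),\qquad\theta_n\in(0,1).\tag{1.1}$$

Then $Z_i=(V_i-U_i)\bmod1$ has density $p_{\theta_n}$, while under $H_0$ it is uniform. In both cases $Z_i$ is independent of $U_i$, and it is also independent of $V_i$. If $F$ and $G$ are known, the most powerful test is therefore the NP test of [10] applied to $Z_1,\dots,Z_n$. Let $\beta_n$ be its power at the level $\alpha_n$. Throughout we assume that

$$\theta_n\to0,\qquad\alpha_n\to0,\qquad0<\liminf\beta_n\le\limsup\beta_n<1.\tag{1.2}$$

The levels used in [10] satisfy (1.2), by Propositions 2 and 4 of that paper. Set

$$L_n=\log\frac1{\alpha_n},\qquad\varphi(x)=x\log x-x+1,\qquad D_n=\int_0^1p_{\theta_n}\log p_{\theta_n}=\int_0^1\varphi(p_{\theta_n}).$$

For a sample of size $N$, let $R_i$ and $S_i$ be the ranks of $X_i$ and $Y_i$. A rank test is a possibly randomized test based on $(R_i,S_i)_{i\le N}$. It may depend on $f$, $\theta_n$ and $\alpha_n$.

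Let $N_n$ be the smallest $N$ for which some rank test of level $\alpha_n$ has power at least $\beta_n$ under (1.1). Observations can be discarded, so every larger sample size also suffices. The limit of $N_n/n$ is the intermediate efficiency of the NP test with respect to the best rank test. When the marginals are unknown, nothing is lost by considering only rank tests.

**Proposition 1.** *Suppose that, for all continuous $F$ and $G$, a test based on $N$ pairs has level $\alpha_n$ and power at least $\beta_n$ under (1.1). Then $N\ge N_n$.*

Sections 2 and 3 contain the results and Sections 4–7 the proofs. For positive sequences, $x_n\sim y_n$ stands for $x_n/y_n\to1$, and $x_n\asymp y_n$ says that $x_n/y_n$ is eventually bounded away from 0 and $\infty$. The letter $C$ denotes constants which do not depend on $n$, and $\|z\|$ is the distance from $z$ to the nearest integer. All statements and proofs remain valid along subsequences.

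## 2. Heavy tailed case

As in [10], assume that for some $r\in[1/2,1)$, $t_0\in(0,1)$, $C_1>0$ and $C_2\ge1$,

$$f(t)\ge C_1t^{-r}\ \text{ on }(0,t_0),\qquad f(t)\le C_2t^{-r}\ \text{ on }(0,1).\tag{2.1}$$

To obtain exact limits we shall also require that

$$t^rf(t)\to c\in(0,\infty)\quad\text{as }t\downarrow0.\tag{2.2}$$

We begin with the relation between the level and the alternative.

**Proposition 2.** *Assume (1.2) and (2.1), and for $r=1/2$ also (2.2). Then*

$$L_n\sim nD_n\qquad\text{and}\qquad\liminf N_n/n\ge1.\tag{2.3}$$

*For $r>1/2$ we have $D_n\asymp\theta_n^{1/r}$. Under (2.2),*

$$D_n\sim\begin{cases}\theta_n^{1/r}\displaystyle\int_0^\infty\varphi(1+cy^{-r})\,dy,&r>1/2,\\[2mm] c^2\theta_n^2\log(1/\theta_n),&r=1/2.\end{cases}\tag{2.4}$$

In particular $L_n=o(n)$. The next two theorems are our main results.

**Theorem 1.** *Assume (1.2), and (2.1) with $r\in(1/2,1)$.*

*(i) We have*

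$$\frac{N_n}n\asymp\max\Big\{1,\Big(\frac n{L_n^3}\Big)^{\frac{2r-1}{2r+1}}\Big\}.\tag{2.5}$$

*(ii) If $L_n^3=O(n)$, then $\liminf N_n/n>1$.*

*(iii) If $L_n^3/n\to\infty$ and (2.2) holds, then $N_n/n\to1$.*

*Consequently, $N_n/n\to\infty$ if and only if $L_n^3/n\to0$. Under (2.2), $N_n/n\to1$ if and only if $L_n^3/n\to\infty$.*

**Theorem 2.** *Assume (1.2), and (2.1) and (2.2) with $r=1/2$. Then*

$$\frac{N_n}n\sim\mathcal E_n:=\max\Big\{1,\frac{2\log(n/L_n)}{\log(nL_n)}\Big\}.\tag{2.6}$$

**Remark 1.** Let $r>1/2$ and $L_n^3\le n$. The NP test and the best rank test need samples of orders

$$L_n\theta_n^{-1/r}\qquad\text{and}\qquad L_n^{(3-2r)/(2r+1)}\theta_n^{-4/(2r+1)},$$

respectively. By Section 5 of [10], the KS test applied to the exact $Z_i$ needs at least a constant multiple of $L_n\theta_n^{-2}$ observations. So the best rank test is still infinitely more efficient than the KS test. The exponent $4/(2r+1)$ is the harmonic mean of $1/r$ and 2.

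**Remark 2.** The threshold has the following heuristic explanation. For $r>1/2$ the information lies in a band of width about $L_n/n$ along the diagonal. Ranking moves points by about $n^{-1/2}$, which might suggest a threshold at $L_n\asymp n^{1/2}$. However, neighbouring points move together, and the diagonal becomes a curve resembling a random walk. To follow it with accuracy $(nm)^{-1/2}$ one must try $e^{O(m)}$ curves. A test of level $e^{-L_n}$ can afford $m$ of order $L_n$, and $(nL_n)^{-1/2}=L_n/n$ exactly when $L_n^3=n$.

**Remark 3.** We prove the lower bounds for all tests based on $(U_i,S_i)_{i\le N}$. Hence both theorems remain true when one of the marginals is known. We do not determine the limiting constant in (2.5) when $L_n^3=O(n)$.

## 3. Square integrable case

For square integrable $f$ there is no threshold, as the fixed-level theory suggests.

**Proposition 3.** *Assume (1.2), and let $f\in L_2[0,1]$ with $\|f-1\|_2>0$. Then $D_n\sim\theta_n^2\|f-1\|_2^2/2$ and (2.3) holds.*

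**Theorem 3.** *Under the assumptions of Proposition 3, $N_n/n\to1$.*

**Example.** Let $f(t)=(1-r)t^{-r}$, and let (1.2) hold with $L_n\sim n^\lambda$, $0<\lambda<1$. Theorems 1–3 give the following behaviour of $N_n/n$.

| | $\lambda<1/3$ | $\lambda=1/3$ | $\lambda>1/3$ |
|---|---|---|---|
| $0<r<1/2$ | $\to1$ | $\to1$ | $\to1$ |
| $r=1/2$ | $\to2(1-\lambda)/(1+\lambda)$ | $\to1$ | $\to1$ |
| $1/2<r<1$ | $\asymp n^{(1-3\lambda)(2r-1)/(2r+1)}$ | bounded, $\liminf>1$ | $\to1$ |

## 4. Proofs of Theorems 1 and 2

From now on we write $\theta,\alpha,L,D,p$ for $\theta_n,\alpha_n,L_n,D_n,p_{\theta_n}$, and put $\sigma=\theta^{1/r}$. The sample size $N$ depends on $n$. The lower bounds are contained in three propositions, which we prove in Section 5.

**Proposition 4.** *Under the assumptions of Theorem 1 there is $c_0>0$ with the following property. If $n$ is large, $N\ge n/2$ and $\theta^2N^{r+1/2}\le c_0L^{3/2-r}$, then every rank test of level $\alpha$ based on $N$ pairs has power less than $\beta_n$.*

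**Proposition 5.** *Under the assumptions of Theorem 1(ii) there is $\varepsilon>0$ such that, for $N=\lfloor(1+\varepsilon)n\rfloor$, the largest power of a rank test of level $\alpha$ tends to 0.*

**Proposition 6.** *Under the assumptions of Theorem 2, let $L^3\le n$, $0<\varepsilon<1/2$ and $N=\lfloor(1-\varepsilon)n\mathcal E_n\rfloor$. Then the largest power of a rank test of level $\alpha$ tends to 0.*

For the upper bounds we average over the possible positions of the diagonal. Take an integer $m\ge1$ and a function of the form

$$b(t)=\vartheta t^{-s}\,\mathbf 1\{\tau<t\le\tau'\},\qquad t\in[0,1),$$

where $\vartheta>0$, $0\le s<1$ and $0<2\tau\le\tau'<1$. Extend $b$ periodically and put

$$\psi=\log(1+b),\qquad h=\lceil\sqrt{N/m}\,\rceil,\qquad j(R)=\lceil mR/N\rceil,\qquad\mu=\sum_{l=0}^{N-1}b(l/N).$$

For $\mathbf k=(k_1,\dots,k_m)\in\mathbb Z^m$, with $k_0=0$, define

$$T_{\mathbf k}=\sum_{i=1}^N\psi\Big(\frac{S_i-R_i-hk_{j(R_i)}}N\Big),\qquad w(\mathbf k)=\prod_{j=1}^m\frac{2^{-|k_j-k_{j-1}|}}3.$$

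The weights $w(\mathbf k)$ sum to 1. We reject $H_0$ when

$$W:=\sum_{\mathbf k}w(\mathbf k)e^{T_{\mathbf k}}\ge e^{\mu+L}.\tag{4.1}$$

**Proposition 7.** *The test (4.1) has level $\alpha$. Moreover, for every $\varepsilon\in(0,1)$ there is $K\ge1$, depending only on $\varepsilon$, with the following property. Assume (1.2), let $N\to\infty$, and put $J=N\int_0^1\varphi(1+b)$. Suppose that for large $n$*

$$b\le\theta f,\qquad\sup b=O(1),\qquad b(\tau')/\theta\to\infty,\tag{4.2}$$

$$m=o(\sqrt N),\qquad\tau\sqrt{Nm}\ge K,\qquad J\ge Km,\qquad J\ge(1+\varepsilon)L.\tag{4.3}$$

*Then the lower limit of the power of (4.1) is at least $1-\varepsilon$.*

In the rest of this section $0<\varepsilon<1-\limsup\beta_n$ and $K=K(\varepsilon)$. Thus (4.2) and (4.3) imply $N_n\le N$ for large $n$.

**Proof of Theorem 1.** By Proposition 2, $\theta^2\asymp(L/n)^{2r}$. Hence

$$\theta^2N^{r+1/2}L^{r-3/2}\asymp(N/n)^{r+1/2}(L^3/n)^{r-1/2}.\tag{4.4}$$

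The lower bound in (2.5) follows from (4.4), Proposition 4 and (2.3). Part (ii) follows from Proposition 5.

For the upper bound, let $x_n$ be the right-hand side of (2.5) and take $N=\lceil Anx_n\rceil$ with a constant $A\ge1$. Put

$$m=\lceil\min\{L,N/L^2\}\rceil,\qquad\tau=K\max\{(NL)^{-1/2},L/N\},\qquad\tau'=2\tau,\qquad s=0,$$

and define $\vartheta$ by $J=N\tau\varphi(1+\vartheta)=2KL$. Then $m\le N^{1/3}+1$, $\tau\to0$, and (4.3) holds.

Since $\varphi(1+\vartheta)\le2$, the number $\vartheta$ is bounded and $\vartheta^2\asymp L/(N\tau)$. With constants independent of $A$ we get

$$\frac{\theta^2\tau^{-2r}}{\vartheta^2}\asymp\frac{N\theta^2\tau^{1-2r}}L\asymp\min\big\{(N/n)^{r+1/2}(L^3/n)^{r-1/2},\ (N/n)^{2r}\big\}.$$

The minimum lies between $A^{r+1/2}$ and $(2A)^{2r}$. So for a large fixed $A$ we have $\vartheta\le C_1\theta(2\tau)^{-r}$ and $\vartheta/\theta\asymp\tau^{-r}\to\infty$. This gives (4.2) and proves (i).

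For (iii) take $N=\lceil(1+2\varepsilon)n\rceil$, $m=\lceil n^{1/3}\rceil$ and $b(t)=c'\theta t^{-r}$ on $(\sigma/A,A\sigma]$, where $0<c'<c$ and $A\ge2$. Then (4.2) holds, and

$$J=N\sigma\int_{1/A}^A\varphi(1+c'y^{-r})\,dy.$$

By (2.3) and (2.4), $J\ge(1+\varepsilon)L$ eventually, provided that $c'$ is close to $c$ and $A$ is large. Both $\tau\sqrt{Nm}$ and $J/m$ are of order $L/n^{1/3}\to\infty$, so (4.3) holds. Thus $\limsup N_n/n\le1+2\varepsilon$. As $\varepsilon$ can be arbitrarily small, (2.3) completes the proof. $\square$

**Proof of Theorem 2.** If $L^3>n$, then $\mathcal E_n=1$. Hence the lower bound follows from (2.3) and Proposition 6.

For the upper bound, note that Proposition 2 gives

$$\log(n/L)\sim2\log(1/\theta),\qquad D\sim\tfrac12c^2\theta^2\log(n/L).\tag{4.5}$$

Take $N=\lceil(1+2\varepsilon)n\mathcal E_n\rceil$ and

$$m=\Big\lceil\frac{\min\{L,n^{1/3}\}}{2K}\Big\rceil,\qquad\tau=\max\Big\{\theta^2,\frac K{\sqrt{Nm}}\Big\},\qquad\tau'=\frac1{\log(1/\theta)}.$$

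Let $b(t)=c'\theta t^{-1/2}$ on $(\tau,\tau']$, where $0<c'<c$. We have

$$\log(\tau'/\tau)\sim\min\big\{\log(n/L),\ \tfrac12\log(nL),\ \tfrac23\log n\big\}=\frac{\log(n/L)}{\mathcal E_n},$$

because the third entry of the minimum is a convex combination of the first two. Since $\varphi(1+b)=b^2/2+O(b^3)$ and $\int b^3=O(\theta^2)$, it follows that

$$J\sim\tfrac12Nc'^2\theta^2\log(\tau'/\tau)\sim(c'/c)^2(1+2\varepsilon)L.$$

For $c'$ close to $c$, conditions (4.2) and (4.3) are satisfied. Therefore $\limsup N_n/(n\mathcal E_n)\le1+2\varepsilon$, and (2.6) follows. $\square$

## 5. Proofs of Propositions 2–7

### 5.1. Auxiliary lemmas

Put $\Gamma(z)=\int_0^1f(t)f(t+z)\,dt$. This function is even and has period 1.

**Lemma 1.** *Under (2.1) with $r>1/2$ we have $\Gamma(z)\le C\|z\|^{1-2r}$. Under (2.1) and (2.2) with $r=1/2$, for each $c_1>c$ there is $C$ such that $\Gamma(z)\le c_1^2\log(1/\|z\|)+C$.*

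**Proof.** Let $0<z\le1/2$. The range $t>1-z$ contributes at most $2C_2$. For $r>1/2$ the remaining part is at most $C_2^2\int_0^\infty t^{-r}(t+z)^{-r}dt=Cz^{1-2r}$.

For $r=1/2$, choose $t_1\in(0,1)$ such that $f(t)\le c_1t^{-1/2}$ on $(0,t_1)$. The range $t_1\le t+z<1$ contributes at most $C_2t_1^{-1/2}$. The range $t+z<t_1$ contributes at most

$$c_1^2\int_0^1\frac{dt}{\sqrt{t(t+z)}}\le c_1^2\big(2+\log(1/z)\big).\qquad\square$$

**Lemma 2.** *(i) Let $\xi$ be the $k$th order statistic of $M$ independent uniform points in a subinterval of $[0,1]$ of length $d$. Then for all $v$ and all $x>0$,*

$$P(\|\xi-v\|\le x)\le\frac{2Mx}{d\sqrt{\min\{k,M-k+1\}}}.$$

*(ii) If $\Delta\ge0$ and $P(\Delta\le x)\le Bx$ for all $x>0$, then $E\Delta^{-s}\le B^s/(1-s)$ for $0<s<1$.*

**Proof.** Put $a=k-1$ and $a'=M-k$. The maximum of the density of $\xi$ is $M/d$ times

$$\binom{a+a'}a\frac{a^a(a')^{a'}}{(a+a')^{a+a'}}.$$

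This factor equals 1 if $aa'=0$. Otherwise Stirling's formula bounds it by $\sqrt{(a+a')/(2\pi aa')}\le(1+\min\{a,a'\})^{-1/2}$. This proves (i). In (ii), $\Delta$ is stochastically larger than a uniform variable on $(0,1/B)$. $\square$

We now describe the experiment in which the lower bounds are proved. Let $\mathbf V=(V_{(1)},\dots,V_{(N)})$ be the ordered $V_i$, and let $\mathbf U$ list the corresponding $U_i$ in the same order. Under both hypotheses $(S_i)$ is a uniform permutation independent of $(\mathbf U,\mathbf V)$. So any test based on $(U_i,S_i)_{i\le N}$ has the same size and power as a randomized test $\phi(\mathbf U)$.

Under $H_0$, the vector $\mathbf U$ is uniform on the unit cube and independent of $\mathbf V$. Under the alternative, $\mathbf V$ has the same law as under $H_0$, and the conditional density of $\mathbf U$ is $\Lambda_{\mathbf V}(\mathbf u)=\prod_ip(V_{(i)}-u_i)$. Direct integration gives

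$$\int\Lambda_{\mathbf v}\Lambda_{\mathbf v'}\,d\mathbf u=\prod_i\big(1-\theta^2+\theta^2\Gamma(v_i-v_i')\big)\le\prod_i\big(1+\theta^2\Gamma(v_i-v_i')\big).\tag{5.1}$$

In Sections 5.4 and 5.5 we divide $(0,1]$ into $m=o(\sqrt N)$ equal intervals and condition on the numbers $M_1,\dots,M_m$ of the $V_i$ in them. Call these counts *regular* if they all lie in $[N/(2m),2N/m]$. By Chebyshev's inequality this happens with probability at least $1-4m^2/N\to1$.

Given the counts, the $m$ groups of observations are independent. When we discuss a single group, of size $M$, the symbols $\mathbf V$ and $\Lambda_{\mathbf V}$ refer to that group alone. We then write $\mathbf V'$ for an independent copy of $\mathbf V$, and $\Lambda=E\Lambda_{\mathbf V}$. Under the alternative, the density of $\mathbf U$ given the counts is the product $\bar\Lambda$ of the $m$ functions $\Lambda$.

Choose $\iota$ uniformly from $\{1,\dots,M\}$, independently of everything else, and put $\Delta=\|V_{(\iota)}-V'_{(\iota)}\|$. Averaging Lemma 2(i) over $k$, we get for regular counts

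$$P(\Delta\le x)\le8m\sqrt M\,x\le12\sqrt{Nm}\,x.\tag{5.2}$$

### 5.2. Proofs of Propositions 2 and 3

Both $\varphi(x)$ and $x\log^2x$ are at most $(x-1)^2$, and $\varphi(x)=(x-1)^2/2+O(|x-1|^3)$. We first establish the asymptotics of $D$, together with the bound

$$\int p\log^2p\le CD.\tag{5.3}$$

For $f\in L_2$ both follow from these inequalities and dominated convergence.

Under (2.1), substitute $t=\sigma y$, so that $|p-1|\le C_2y^{-r}$. Then $\varphi(p)$ and $p\log^2p$ are at most $Cy^{-r}\log^2(2/y)$ for $y\le1$, and at most $Cy^{-2r}$ for $y>1$. Moreover, $p\ge1+C_1/2$ for $y\le1$ and large $n$. If $r>1/2$, this gives $D\asymp\sigma$ and (5.3). Under (2.2), dominated convergence gives (2.4).

If $r=1/2$, the interval $(0,\theta^2)$ contributes $O(\theta^2)$ to $\int\varphi(p)$ and to $\int p\log^2p$. Furthermore,

$$\int_{\theta^2}^1(p-1)^2\sim2c^2\theta^2\log(1/\theta),\qquad\int_{\theta^2}^1|p-1|^3=O(\theta^2).$$

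So (2.4) and (5.3) hold in this case too.

Put $\ell_N=\sum_{i\le N}\log p(Z_i)$. By (5.3), under the alternative

$$\ell_N=ND+O_P(\sqrt{ND}).\tag{5.4}$$

In any experiment with log-likelihood ratio $\ell$, a test of level $\alpha$ has power at most

$$e^{-\sqrt L}+P(\ell>L-\sqrt L),\tag{5.5}$$

where $P$ refers to the alternative. Thus if $ND\le(1-\varepsilon)L$ along a subsequence, the power of every test based on $N$ pairs tends to 0 along it. On the other hand, the test $\{\ell_n\ge L\}$ has level $\alpha$, and its power tends to 1 along any subsequence on which $nD\ge(1+\varepsilon)L$. In view of (1.2), these two facts give (2.3). $\square$

### 5.3. Proof of Proposition 4

We bound a second moment by the interaction of two independent random paths, as is usual in path detection problems (cf. Arias-Castro et al. [1]). The interaction is controlled by a discrete form of an argument of Khas'minskii [13].

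Fix $0<\varepsilon<\liminf\beta_n$, put $\rho=2r-1$, and define

$$\mathcal G_i=\{1-V_{(l)}\ge\varepsilon(N-l+1)/N\ \text{ for all }1\le l\le i\}.$$

By Daniels' theorem [5], the probability that the $l$th of $N$ uniform order statistics is at least $\varepsilon l/N$ for all $l$ equals $1-\varepsilon$. Hence $P(\mathcal G_N)=1-\varepsilon$.

Let $\mathbf V'$ be an independent copy of $\mathbf V$, and put $\xi_l=\theta^2\Gamma(V_{(l)}-V'_{(l)})\mathbf 1_{\mathcal G_l}$. By the Cauchy-Schwarz inequality and (5.1), the power of a test $\phi$ of level $\alpha$ is at most

$$\varepsilon+\int\phi\,E[\mathbf 1_{\mathcal G_N}\Lambda_{\mathbf V}]\,d\mathbf u\le\varepsilon+\Big(\alpha\,E\prod_{l=1}^N(1+\xi_l)\Big)^{1/2}.\tag{5.6}$$

Let $\mathcal F_i$ be generated by $\mathbf V'$ and $V_{(1)},\dots,V_{(i)}$, and set $V_{(0)}=0$. Given $\mathcal F_i$, the later order statistics are those of $N-i$ uniform points in $(V_{(i)},1)$. On $\mathcal G_i$ we have $(N-i)/(1-V_{(i)})\le N/\varepsilon$, while outside $\mathcal G_i$ all $\xi_l$ with $l>i$ vanish. Therefore Lemmas 1 and 2 give

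$$E(\xi_l\mid\mathcal F_i)\le C\theta^2N^\rho\min\{l-i,\,N-l+1\}^{-\rho/2},\qquad l>i.$$

Put $m=\lceil L\rceil$ and $M=\lceil N/m\rceil$. Since $L=o(n)$, we have $M\le2N/L$ for large $n$. With indices restricted to $l\le N$, for every $i$ we obtain

$$\sum_{i<l\le i+M}E(\xi_l\mid\mathcal F_i)\le C\theta^2N^\rho M^{1-\rho/2}\le C\theta^2N^{r+1/2}L^{r-3/2}\le\frac12,$$

provided that $c_0$ is small.

Conditioning successively on $\mathcal F_{l_{k-1}},\dots,\mathcal F_{l_1},\mathcal F_i$ now yields

$$E\Big(\sum_{i<l_1<\dots<l_k\le i+M}\xi_{l_1}\cdots\xi_{l_k}\,\Big|\,\mathcal F_i\Big)\le2^{-k}.$$

Summing over $k\ge0$ gives $E\big(\prod_{i<l\le i+M}(1+\xi_l)\mid\mathcal F_i\big)\le2$. At most $m$ such blocks cover $\{1,\dots,N\}$. So (5.6) is at most $\varepsilon+(2^me^{-L})^{1/2}=\varepsilon+o(1)$, which is eventually less than $\beta_n$. $\square$

### 5.4. Proof of Proposition 5

Choose $A\ge1$ with $C_2A^{-r}\le C_1/4$. If $\|z\|\ge A\sigma$ and $0<t<\sigma$, then for large $n$ we have $p(t)\ge1+C_1/2$ and $p(t+z)\le1+C_1/4$. Hence, for some $c_2>0$,

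$$\int_0^1\sqrt{p(t)p(t+z)}\,dt\le1-c_2\sigma\qquad\text{whenever }\|z\|\ge A\sigma.\tag{5.7}$$

Let $n\le N\le2n$ and $m=\lceil\delta L\rceil$, and fix regular counts. By (5.2) and $\sigma\asymp L/n$, in each group

$$P(\Delta<A\sigma)\le C\sqrt{\delta L^3/n}\le1/4,$$

if $\delta\in(0,1)$ is a sufficiently small constant. So, with probability at least $1/2$, at least half of the indices satisfy $\|V_{(i)}-V'_{(i)}\|\ge A\sigma$. On this event (5.7) gives $\int\sqrt{\Lambda_{\mathbf V}\Lambda_{\mathbf V'}}\le e^{-c_2\sigma M/2}$.

The product $\sigma M$ is bounded away from 0. Using the triangle inequality, we find $\eta\in(0,1)$, independent of $n$, $N$ and the regular counts, such that

$$8\eta\le E\big\|\sqrt{\Lambda_{\mathbf V}}-\sqrt{\Lambda_{\mathbf V'}}\big\|_2^2\le4E\big\|\sqrt{\Lambda_{\mathbf V}}-\sqrt\Lambda\big\|_2^2=8\Big(1-E\int\sqrt{\Lambda_{\mathbf V}\Lambda}\Big).$$

The experiment consisting of the counts and $\mathbf U$ has log-likelihood ratio $\bar\ell=\log\bar\Lambda(\mathbf U)$. Under the alternative, given regular counts, independence of the groups yields

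$$Ee^{(\bar\ell-\ell_N)/2}=\prod_{\text{groups}}E\int\sqrt{\Lambda_{\mathbf V}\Lambda}\le e^{-\eta m}.$$

Thus $\bar\ell\le\ell_N-\eta m$ with probability tending to 1. For $N=\lfloor(1+\eta\delta/2)n\rfloor$, relations (5.4) and (2.3) give $\bar\ell\le(1-\eta\delta/2+o_P(1))L$. The assertion follows from (5.5). $\square$

### 5.5. Proof of Proposition 6

A direct second moment bound would lose a factor 2. We therefore use groups which carry little information each, and a moment of order close to 1.

Take $m=\lceil L\log n\rceil$ and fix regular counts. All estimates below are uniform over such counts. Since $N\le2n$, in each group $MD=O(1/\log n)$. Since $L^3\le n$, relation (4.5) gives $D\asymp\theta^2\log n$.

Let $c_1>c$ and $s=c_1^2M\theta^2$. Then $s\log n\to0$. By (5.1), Jensen's inequality, Lemma 1, (5.2) and Lemma 2(ii),

$$\int\Lambda^2\le E\exp\Big\{\theta^2\sum_{i\le M}\Gamma(V_{(i)}-V'_{(i)})\Big\}\le Ee^{M\theta^2\Gamma(\Delta)}\le e^{CM\theta^2}\frac{(12\sqrt{Nm})^s}{1-s}.$$

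The right-hand side equals $1+(\frac12+o(1))s\log(nL)$. As $c_1>c$ is arbitrary, (4.5) gives

$$\int(\Lambda-1)^2\le(2+o(1))\frac{MD}{\mathcal E_n}.\tag{5.8}$$

Next we control the small values of $\Lambda$. For $0\le a\le1$, Jensen's inequality gives $1\ge\int p^a\ge e^{-(1-a)D}$. Hence

$$\int\Lambda_{\mathbf V}^a=\Big(\int p^a\Big)^M=1+M\Big(\int p^a-1\Big)+O(M^2D^2).$$

We use convexity, the inequality $(1-x)_+\le4|1-x^{1/4}|$, and the binomial expansion to get

$$\int(1-\Lambda)_+^4\le4^4E\int(1-\Lambda_{\mathbf V}^{1/4})^4=4^4M\int(1-p^{1/4})^4+O(M^2D^2)=o(MD).\tag{5.9}$$

The last step holds because $(1-p^{1/4})^4\le\min\{|p-1|,|p-1|^4\}$, and the integral of this minimum is $O(\theta^2)=o(D)$.

For $0<\gamma<1$ and $x\ge0$ we have

$$x^{1+\gamma}\le1+(1+\gamma)(x-1)+\frac{\gamma(1+\gamma)}{2(1-\gamma)}(x-1)^2+\gamma^{-4}(1-x)_+^4.$$

For $x\ge1-\gamma$ this follows from Taylor's formula. For $x<1-\gamma$ the last term exceeds 1, whereas $x^{1+\gamma}-1-(1+\gamma)(x-1)\le\gamma$.

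Insert $x=\Lambda$, integrate using (5.8) and (5.9), and multiply over the groups. Since $ND/\mathcal E_n\sim(1-\varepsilon)L$, this gives

$$\int\bar\Lambda^{1+\gamma}\le\exp\Big\{\frac{\gamma(1+\gamma)}{1-\gamma}(1-\varepsilon+o(1))L\Big\}.$$

By Hölder's inequality, the conditional power $\int\phi\bar\Lambda$ is at most

$$\exp\Big\{-\frac\gamma{1+\gamma}L+\frac\gamma{1-\gamma}(1-\varepsilon+o(1))L\Big\}.$$

This tends to 0 for a small fixed $\gamma$, and so does the probability that the counts are not regular. $\square$

### 5.6. Proof of Proposition 7

*The level.* Fix $\mathbf k$. The matrix $b_{RS}=b((S-R-hk_{j(R)})/N)$ is nonnegative, and each of its rows sums to $\mu$. Under $H_0$ we have $e^{T_{\mathbf k}}=\prod_R(1+b_{R\pi(R)})$ for a uniform permutation $\pi$. Expanding the product gives

$$Ee^{T_{\mathbf k}}\le\sum_{l=0}^N\binom Nl\frac{(N-l)!}{N!}\mu^l\le e^\mu.$$

So $EW\le e^\mu$, and Markov's inequality shows that (4.1) has level $\alpha$.

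*Preliminaries for the power.* Put $I=N\int b\psi$ and $\Psi=\sum_{l=0}^{N-1}\psi(l/N)$. We have $I-J=N\int(b-\psi)\ge0$. Also $I\le2J$, because $\log(1+x)\ge2x/(2+x)$ for $x\ge0$.

Each of the functions $\psi$, $\psi^2$, $b-\psi$ and $b\psi$ is nonincreasing on $(\tau,\tau']$, and on $(\tau,2\tau]$ it is at least a quarter of its supremum. Since $N\tau\ge K\sqrt{N/m}\to\infty$, its sum over the points $l/N$ is asymptotic to $N$ times its integral. With (4.2) this gives

$$\mu-\Psi=I-J+o(J),\qquad\theta\Psi=o(J),\qquad\sum_l\psi^2(l/N)=O(J).\tag{5.10}$$

Note also that $J\ge L\to\infty$.

We generate the sample as follows. With probability $1-\theta$ a pair is *ordinary* and has independent coordinates. Otherwise it is *contaminating* and has density $f(v-u)$. A contaminating pair is *marked* with probability $b(Z_i)/(\theta f(Z_i))$. Thus the probability that a given pair is marked and has $Z_i\in dt$ is $b(t)\,dt$.

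*The choice of $\mathbf k$.* We keep a single term of $W$. Put

$$\zeta(x)=\#\{i:V_i\le x\}-\#\{i:U_i\le x\},\qquad k_j=\lfloor\zeta(j/m)/h\rfloor.$$

Both marginals are uniform, so $E|\zeta(x)-\zeta(x')|\le2\sqrt{N|x-x'|}$. Hence $E|k_j-k_{j-1}|\le3$ and

$$E\log(1/w(\mathbf k))\le4m\le4J/K.\tag{5.11}$$

Let $\Omega$ be the event that the empirical distribution functions of the $U_i$ and of the $V_i$ are both uniformly within $1/(8m)$ of the identity. Since $m=o(\sqrt N)$, we have $P(\Omega)\to1$.

On $\Omega$, for large $n$, all $|hk_j|$ are at most $N/(3m)$. The map $R\mapsto(R+hk_{j(R)})\bmod N$ is then at most two-to-one. Indeed, the preimages of a point lie in an arc of length $2N/(3m)$. Such an arc meets at most two of the blocks $\{R:j(R)=j\}$, and the map is injective on each block. Thus the matrix

$$a_{RS}=\psi\big((S-R-hk_{j(R)})/N\big)$$

has row sums $\Psi$ and column sums at most $2\Psi$.

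*The ordinary pairs.* Condition on the contaminating pairs and on the two unordered sets of coordinates of the ordinary pairs. This determines $\mathbf k$, the event $\Omega$, and the number $Q=O_P(N\theta)$ of contaminating pairs. The ordinary pairs form a uniform matching between the remaining $N-Q$ rows and columns.

On $\Omega$, their contribution to $T_{\mathbf k}$ has conditional mean at least $\Psi-2Q\Psi/(N-Q)$. By Hoeffding's formula [9], the variance of a sum along a uniform matching in a $d\times d$ matrix is $(d-1)^{-1}$ times the sum of squares of the doubly centred entries. Centring does not increase this sum, so here the variance is at most $2\sum_l\psi^2(l/N)$. By (5.10), the ordinary pairs contribute at least

$$\Psi-o_P(J).\tag{5.12}$$

*The marked pairs.* Let $\nu_i$ be the number of the $V_l$ in the arc $(U_i,U_i+Z_i]$ of the circle. Then

$$S_i-R_i-hk_{j(R_i)}\equiv NZ_i+e_i\pmod N,\qquad e_i=(\nu_i-NZ_i)+\big(\zeta(U_i)-hk_{j(R_i)}\big).$$

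On $\Omega$, the index $j(R_i)$ is one of the at most three $j\in\{1,\dots,m\}$ with $|j/m-U_i|\le9/(8m)$. Condition on the $i$th pair and on its being marked. The other pairs are still independent and have uniform marginals. Hence, conditionally,

$$E|\nu_i-NZ_i|\le\sqrt{NZ_i}+1,\qquad E|\zeta(U_i)-\zeta(j/m)|\le4h$$

for each of these $j$. The conditional mean of $|e_i|\mathbf 1_\Omega$ is therefore at most $\sqrt{NZ_i}+14h$.

Put $\delta=\varepsilon/50$. A marked pair has $Z_i>\tau$, so for large $n$ its conditional probabilities satisfy

$$P\big(\{|e_i|>\delta NZ_i\}\cap\Omega\big)\le\frac1\delta\Big(\frac1{\sqrt{N\tau}}+\frac{14h}{N\tau}\Big)\le\frac{15}{\delta K}.\tag{5.13}$$

Let $\Sigma$ be the sum of $\psi(Z_i)$ over the marked pairs with $\tau/(1-\delta)<Z_i\le\tau'/(1+\delta)$. By the properties of $b\psi$ noted above, the two omitted ends of $(\tau,\tau']$ carry at most the fractions $8\delta$ and $2\delta$ of $\int b\psi$. Moreover, $\operatorname{Var}\Sigma\le N\int b\psi^2=O(J)$. Hence

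$$\Sigma\ge(1-10\delta)I-o_P(J).$$

Let $\Sigma'$ be the part of $\Sigma$ coming from pairs with $|e_i|>\delta NZ_i$. By (5.13), $E[\Sigma'\mathbf 1_\Omega]\le30J/(\delta K)$.

For every other pair counted in $\Sigma$, the point $Z_i+e_i/N$ lies in $(\tau,\tau']$ and is at most $(1+\delta)Z_i$. By concavity of $\log(1+x)$, such a pair contributes at least $\psi(Z_i)/(1+\delta)$ to $T_{\mathbf k}$. Since $\psi\ge0$, the contaminating pairs together contribute at least

$$(1-11\delta)I-\Sigma'-o_P(J).\tag{5.14}$$

*Conclusion.* Combining (5.10), (5.12), (5.14) and $I\le2J$, we obtain

$$\log W-\mu\ge(1-22\delta)J-\big[\Sigma'+\log(1/w(\mathbf k))\big]-o_P(J).$$

By (5.11) and Markov's inequality, the bracket exceeds $\delta J$ with probability at most $34/(\delta^2K)+o(1)$. Take $K=34/(\delta^2\varepsilon)$. Since $L\le(1-\varepsilon/2)J$ and $23\delta<\varepsilon/2$, the test rejects with probability at least $1-\varepsilon-o(1)$. $\square$

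## 6. Proof of Theorem 3

By Proposition 3 only the upper bound is needed. Fix $\varepsilon\in(0,1)$. Choose a real trigonometric polynomial $g$ of period 1 with

$$\int g=0,\qquad\int g^2=1,\qquad\int gf\ge(1-\varepsilon)\|f-1\|_2.$$

Let $N=\lceil An\rceil$, where $\sqrt A>(1+2\varepsilon)/(1-\varepsilon)$, and consider the rank statistic $T=\sum_ig((S_i-R_i)/N)$.

Put $x_i=R_i/N-U_i$ and $y_i=S_i/N-V_i$. By the Dvoretzky-Kiefer-Wolfowitz inequality, all $|x_i|$ and $|y_i|$ are at most $\sqrt{L/N}$ with probability $1-O(\alpha^2)$. On this event Taylor's formula gives

$$T=\sum_ig(Z_i)+\sum_ig'(Z_i)y_i-\sum_ig'(Z_i)x_i+O(L).$$

The vector $(Z_i)$ is independent of $(x_i)$, and also of $(y_i)$. Furthermore, $|Eg'(Z_1)|\le C\theta$ and $N\theta^2\asymp L$. Hoeffding's inequality, applied conditionally, shows that the second and third sums are $O(\theta\sqrt{NL}+L)=O(L)$ with probability $1-O(\alpha^2)$. Thus, under both hypotheses,

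$$P\Big(\Big|T-\sum_ig(Z_i)\Big|>CL\Big)=O(\alpha^2),\qquad\text{where }L=o(\sqrt{NL}).\tag{6.1}$$

Under $H_0$, Bernstein's inequality gives $P\big(\sum_ig(Z_i)\ge(1+\varepsilon)\sqrt{2NL}\big)=o(\alpha)$. So the test $\{T\ge(1+2\varepsilon)\sqrt{2NL}\}$ has level $\alpha$ for large $n$. Under the alternative, (6.1) and Proposition 3 give

$$T=N\theta\int gf+o_P(\sqrt{NL})\ge\big((1-\varepsilon)\sqrt A+o_P(1)\big)\sqrt{2NL}.$$

Hence the power tends to 1 and $\limsup N_n/n\le A$. Finally, $A$ can be taken arbitrarily close to 1. $\square$

## 7. Proof of Proposition 1

We use Ramsey's theorem to pass to a test which depends only on order. The same device was used by Diakonikolas et al. [6] in the two-sample problem.

Let $\phi$ be the given test, and keep $n$ and $N$ fixed. With positive integers $a_1<\dots<a_{2N}$ associate a rank test as follows. Its value at $(R_i,S_i)_{i\le N}$ is the average of $\phi$ over the cube

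$$X_i\in[a_{R_i},a_{R_i}+1),\qquad Y_i\in[a_{N+S_i},a_{N+S_i}+1),\qquad i\le N.$$

Rank tests form a compact subset of a finite-dimensional space. Given $\eta>0$, Ramsey's theorem therefore provides a rank test $\phi_\eta$ and an infinite set of positive integers with the following property: every test associated with $2N$ elements of this set is uniformly within $\eta$ of $\phi_\eta$.

Let $F$ be uniform on the union of the intervals $[a,a+1)$, where $a$ runs over the first $k$ elements of the set. Define $G$ in the same way from the next $k$ elements. Replace the copula density by its averages over the squares of the $k\times k$ grid. As $k\to\infty$, this changes the law of the sample by $o(1)$ in total variation. After the replacement, the sample is conditionally uniform on the cube which contains it. The probability that two coordinates fall in the same unit interval also tends to 0.

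For large $k$, the size and power of $\phi$ at these marginals are thus within $2\eta$ of those of $\phi_\eta$. Any limit point of $\phi_\eta$ as $\eta\to0$ is a rank test of level $\alpha_n$ with power at least $\beta_n$. Hence $N\ge N_n$. $\square$
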